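\documentclass[journal,onecolumn,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\PPT}{\mathrm{PPT}'}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\rn}{\rho^{\otimes n}}

\begin{document}
\title{Second Law of Entanglement Dynamics with a Gaussian Correction for Finite-Dimensional Mixed States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-asymptotic second law of entanglement dynamics bounds distillable entanglement by entanglement cost plus a non-negative correction, provided that the two errors sum to less than one. For $n$ copies of any finite-dimensional bipartite state and any fixed errors $\varepsilon_1,\varepsilon_2\in(0,1)$, we prove that the law holds with the correction $\sqrt{nV}[G^{-1}(\varepsilon_1)+G^{-1}(\varepsilon_2)]+\log_2 n+O(1)$, even if secret key is distilled in place of ebits. Here $G$ is the normal distribution function, $V$ is a single-copy variance, and the last term depends on the state and the errors. Pure states and their locally flagged mixtures attain the bound up to $O(\log n)$. When the errors sum to less than one, the cost exceeds the yield by $\Omega(\sqrt n)$, unless the state is a mixture of maximally entangled states of one Schmidt rank $k\geq1$ and costs exactly as much as one of them. We also prove a one-shot second law, with a state-dependent correction, for all errors below one.
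\end{abstract}

\section{Introduction}

Entanglement can be stored in a mixed state and later withdrawn from it, and a basic task of entanglement theory is to say how much is lost on the way. The amount deposited is the entanglement cost $E_C$, which counts the ebits consumed in preparing the state by local operations and classical communication (LOCC). The amount withdrawn is the distillable entanglement $E_D$, which counts the ebits that LOCC can recover \cite{BDSW96,HHT01}. The inequality $E_D\leq E_C$ between the asymptotic rates plays the role of a second law.

Wilde \cite{W21} gave a version of this law for one-shot protocols. If dilution has infidelity $\varepsilon_1$, distillation has infidelity $\varepsilon_2$, and $\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2}<1$, then
\begin{equation}
E_D^{\varepsilon_2}(\rho)\leq E_C^{\varepsilon_1}(\rho)+\log_2\frac{1}{1-(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})^2}.
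\label{eq:wilde}
\end{equation}
Takagi, Regula, and Wilde \cite{TRW22} improved the correction, enlarged the range to $\varepsilon_1+\varepsilon_2<1$, and treated general resource theories. They also showed that the generalized quantum Stein's lemma \cite{HY25,L25} gives a correction $o(n)$ on $n$ copies for all fixed errors. In all of these inequalities the correction is non-negative.

More is known for special classes of states. For pure states, Kumagai and Hayashi \cite{KH13} discovered a loss of order $\sqrt n$, and both tasks have Gaussian expansions (see also \cite{DL15,FWTD19}). Such expansions are known for the distillation of certain mixed states \cite{FWTD19} and for the cost of full-rank qubit--qudit states \cite{AF26}. At first order, the cost obeys a strong converse \cite{S26,Corr26,All26}, and a linear gap at all errors was established for explicit families in \cite{KBKBW26} and for generic entangled mixed states by Dong, Song, Ye, and Wang \cite{DSYW26}. The last paper is the closest to ours. It proves that $E_D=E_C$ forces the cost to equal the entanglement of formation. It also classifies several families of reversible states (see also \cite{ZS26}), exhibits a reversible state that is not a locally flagged mixture of pure states, and leaves the general classification open. The pure-state analysis therefore does not settle the following question: what is the second law at order $\sqrt n$ for a general mixed state?

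Theorem~\ref{thm:main} gives such a law for $n$ copies of every finite-dimensional state and every fixed pair of errors in $(0,1)$. It sorts states into three classes. In the first, cost and yield are separated linearly in $n$. In the second, the correction is Gaussian, and it is negative of order $\sqrt n$ whenever $\varepsilon_1+\varepsilon_2<1$. In the third, the cost is exactly that of a maximally entangled state, at every blocklength and error. The bound applies to distillable key as well as to ebits.

After fixing notation, we prove Theorem~\ref{thm:main} from three propositions. The first is a converse for key distillation. The second shows that a state without a linear gap has an additive Rains-type relative entropy, equal to its entanglement of formation. The third turns the minimizer of that relative entropy into a converse against all dilution protocols. We then derive a one-shot law for arbitrary errors below one, record the consequences for asymptotic rates, and treat errors measured in trace distance.

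\section{Definitions}

All systems are finite dimensional, and $\log$ has base two. We write $H$ and $I$ for entropy and mutual information, $F(\omega,\tau)\coloneqq\|\sqrt\omega\sqrt\tau\|_1^2$ for fidelity, $\Phi^d$ for the maximally entangled state of Schmidt rank $d$, and $G$ for the standard normal distribution function. For a state $\rho$ of $AB$, set
\begin{align}
E_D^\varepsilon(\rho)&\coloneqq\sup\{\log d: F(\mathcal L(\rho),\Phi^d)\geq1-\varepsilon,\ \mathcal L\in\mathrm{LOCC}\},\\
E_C^\varepsilon(\rho)&\coloneqq\inf\{\log d: F(\mathcal L(\Phi^d),\rho)\geq1-\varepsilon,\ \mathcal L\in\mathrm{LOCC}\}.
\end{align}
The states $\mathcal L(\Phi^d)$ are exactly the mixtures of pure states of Schmidt rank at most $d$ \cite{BD11}. The one-shot distillable key $K_D^\varepsilon(\rho)$ is defined like $E_D^\varepsilon(\rho)$, except that the target may be any private state $U(\Phi^d\otimes\xi)U^\dagger$. Here $\xi$ is a state of two shield systems and $U=\sum_{i,j}\proj{ij}\otimes U^{ij}$ is a controlled unitary \cite{HHHO09,WTB17}. Clearly $E_D^\varepsilon\leq K_D^\varepsilon$.

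Consider a finite decomposition $\rho=\sum_xp_x\psi_x$ with $p_x>0$ and Schmidt forms $|\psi_x\rangle=\sum_j\sqrt{\lambda_{xj}}|a_{xj}b_{xj}\rangle$. Its \emph{Schmidt surprisal} is the random variable
\begin{equation}
S=-\log\lambda_{xj}\quad\text{with probability }p_x\lambda_{xj}.
\end{equation}
The entanglement of formation $E_F(\rho)$ is the minimum of $\Ex S$, and a decomposition attaining it is called optimal. We denote by $S_n$ the sum of $n$ independent copies of $S$. It is the Schmidt surprisal of the product decomposition of $\rn$. For every $\varepsilon\in(0,1)$,
\begin{equation}
\lim_{n\to\infty}\frac1nE_C^\varepsilon(\rn)=E_C(\rho)=\lim_{n\to\infty}\frac1nE_F(\rn).
\label{eq:cost}
\end{equation}
The second equality is from \cite{HHT01}. The first is the strong converse of \cite[Theorem~8]{Corr26} and \cite{S26,All26}.

We use two sets of positive semi-definite operators on $AB$. One is the Rains set $\PPT\coloneqq\{\sigma\geq0:\|T_B(\sigma)\|_1\leq1\}$, with $T_B$ the partial transpose \cite{R01,AdMVW02}. The other is
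\begin{equation}
\cK\coloneqq\operatorname{conv}\{Y\geq0:\ \rank(Y_A)\rank(Y_B)\Tr[Y^2]\leq1\}.
\label{eq:K}
\end{equation}
Both are compact, convex, and closed under tensor products and local unitaries. The set $\cK$ contains every separable state. It is contained in $\PPT$, because $T_B(Y)$ has rank at most $\rank(Y_A)\rank(Y_B)$ and has the same Hilbert--Schmidt norm as $Y$.

Throughout, $\cF$ stands for either of these two sets. A test is an operator $0\leq\Lambda\leq I$. Let $D(\rho\|\sigma)\coloneqq\Tr[\rho(\log\rho-\log\sigma)]$, and let $2^{-D_H^\varepsilon(\rho\|\sigma)}$ be the minimum of $\Tr[\Lambda\sigma]$ over tests with $\Tr[\Lambda\rho]\geq1-\varepsilon$. Define
\begin{equation}
R(\rho)\coloneqq\min_{\sigma\in\cF}D(\rho\|\sigma),\qquad
R^\infty(\rho)\coloneqq\lim_{n\to\infty}\frac1nR(\rn),\qquad
R_H^\varepsilon(\rho)\coloneqq\min_{\sigma\in\cF}D_H^\varepsilon(\rho\|\sigma).
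\end{equation}
The function $R$ is convex and subadditive, so the limit is also an infimum. By the minimax theorem,
\begin{equation}
2^{-R_H^\varepsilon(\rho)}=\min\Big\{\max_{\tau\in\cF}\Tr[\Lambda\tau]:\ 0\leq\Lambda\leq I,\ \Tr[\Lambda\rho]\geq1-\varepsilon\Big\}.
\label{eq:minimax}
\end{equation}
An optimal decomposition gives a separable state
\begin{equation}
\sigma_\star\coloneqq\sum_xp_x\sigma_x,\qquad\sigma_x\coloneqq\sum_j\lambda_{xj}\proj{a_{xj}b_{xj}},\qquad
D(\rho\|\sigma_\star)\leq\sum_xp_xD(\psi_x\|\sigma_x)=E_F(\rho).
\label{eq:dephase}
\end{equation}
Hence $0\leq R\leq E_F$ and $R^\infty\leq E_C\leq E_F$.

Let $\rho=\sum_j\mu_j\proj{\phi_j}$, with $\mu_j>0$, and $\sigma=\sum_l\nu_l\proj{\chi_l}$ be spectral decompositions, with $D(\rho\|\sigma)<\infty$. The \emph{log-likelihood} of the pair, in the sense of Nussbaum and Szko\l a \cite{NS09}, is
\begin{equation}
L=\log(\mu_j/\nu_l)\quad\text{with probability }\mu_j|\langle\chi_l|\phi_j\rangle|^2.
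\label{eq:L}
\end{equation}

Finally, we recall three continuity statements \cite{Win16}. Put $g_2(t)\coloneqq(1+t)\log(1+t)-t\log t$. Between two states at normalized trace distance $t$, the conditional entropy $H(Q|C)$ changes by at most $2t\log|Q|+g_2(t)$, and $R$ changes by at most $t\log|A|+g_2(t)$. Also, $E_F$ is continuous. We repeatedly use the elementary implication
\begin{equation}
x,y\in[0,1],\quad z\geq0,\quad x\leq y+z\qquad\Longrightarrow\qquad x^2\leq y^2+2z.
\label{eq:square}
\end{equation}

\section{Second law of entanglement dynamics with a Gaussian correction}

Our main result is as follows.

\begin{theorem}
\label{thm:main}
Let $\rho$ be a finite-dimensional bipartite state, let $V$ be the variance of the Schmidt surprisal of an optimal decomposition, and let $\varepsilon_1,\varepsilon_2\in(0,1)$. There is a constant $c$, depending on these data, such that for all $n\geq1$,
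\begin{equation}
E_D^{\varepsilon_2}(\rn)\leq K_D^{\varepsilon_2}(\rn)\leq E_C^{\varepsilon_1}(\rn)+\sqrt{nV}\left[G^{-1}(\varepsilon_1)+G^{-1}(\varepsilon_2)\right]+\log n+c.
\label{eq:main}
\end{equation}
More precisely, $R_H^{\varepsilon_2}$ bounds $E_D^{\varepsilon_2}$ from above for either choice of $\cF$, and it bounds $K_D^{\varepsilon_2}$ for $\cF=\cK$. For each choice of $\cF$, exactly one of the following cases occurs.
\begin{enumerate}
\item[(a)] $R^\infty(\rho)<E_F(\rho)$. Then
\begin{equation}
\liminf_{n\to\infty}\frac1n\left[E_C^{\varepsilon_1}(\rn)-R_H^{\varepsilon_2}(\rn)\right]\geq E_C(\rho)-R^\infty(\rho)>0.
\end{equation}
\item[(b)] $R^\infty(\rho)=E_F(\rho)$ and $V>0$. Then
\begin{align}
-\log n-O(1)&\leq E_C^{\varepsilon_1}(\rn)-nE_F(\rho)+\sqrt{nV}G^{-1}(\varepsilon_1)\leq O(1),\label{eq:b-cost}\\
-\tfrac12\log n-O(1)&\leq R_H^{\varepsilon_2}(\rn)-nE_F(\rho)-\sqrt{nV}G^{-1}(\varepsilon_2)\leq O(1).\label{eq:b-yield}
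\end{align}
\item[(c)] $R^\infty(\rho)=E_F(\rho)$ and $V=0$. Then $\rho$ is a mixture of maximally entangled states of a common Schmidt rank $k\geq1$, and for all $n$,
\begin{equation}
E_C^{\varepsilon_1}(\rn)=\log\lceil(1-\varepsilon_1)k^n\rceil,\qquad
R_H^{\varepsilon_2}(\rn)=n\log k+\log\frac1{1-\varepsilon_2}.
\label{eq:c}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The bracket in \eqref{eq:main} is negative exactly when $\varepsilon_1+\varepsilon_2<1$. In that range, cases (a) and (b) give $E_C^{\varepsilon_1}(\rn)-E_D^{\varepsilon_2}(\rn)=\Omega(\sqrt n)$. This applies, for instance, whenever $E_C(\rho)$ is not the logarithm of an integer. In case (c), \eqref{eq:c} gives the correction $-\log[(1-\varepsilon_1)(1-\varepsilon_2)]$, which is smaller than the one in \eqref{eq:wilde}. Thus, at fixed positive errors, the theorem strictly improves \eqref{eq:wilde} on $\rn$ for every $\rho$ and all large $n$.
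\end{remark}

\begin{remark}
The lower bound in \eqref{eq:b-cost} does not follow from $E_C=E_F$. There are states with $E_C=E_F$ for which joint decompositions save order $\sqrt n$ ebits over product decompositions \cite{AF26}.
\end{remark}

\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The argument has four parts, and the propositions that it invokes are proved afterwards.

\emph{Part 1: reduction to (a)--(c).} The bound $E_D^\varepsilon\leq R_H^\varepsilon$ for $\cF=\PPT$ is known \cite{FWTD19,W21}. The bound $K_D^\varepsilon\leq R_H^\varepsilon$ for $\cF=\cK$ is Proposition~\ref{prop:key}. Each of (a)--(c), with $\cF=\cK$, therefore implies \eqref{eq:main} for large $n$. All terms are finite, so the remaining $n$ can be absorbed into $c$.

\emph{Part 2: case (a).} Put $q=|A||B|$, fix $m$, and let $\sigma_m$ attain $R(\rho^{\otimes m})$. For $n=jm+i$ with $0\leq i<m$, use the operator $\sigma_m^{\otimes j}\otimes(I/q)^{\otimes i}\in\cF$. Since $I/q\geq\rho/q$,
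\[
R_H^\varepsilon(\rn)\leq D_H^\varepsilon(\rho^{\otimes mj}\|\sigma_m^{\otimes j})+m\log q.
\]
By the strong converse of Stein's lemma \cite{ON00}, the first term is at most $jR(\rho^{\otimes m})+o(j)$. As $m$ is arbitrary, every state satisfies
\begin{equation}
\limsup_{n\to\infty}\frac1nR_H^\varepsilon(\rn)\leq R^\infty(\rho),\qquad\varepsilon\in(0,1).
\label{eq:stein}
\end{equation}
Proposition~\ref{prop:rigid} shows that $R^\infty(\rho)<E_F(\rho)$ implies $R^\infty(\rho)<E_C(\rho)$. Together with \eqref{eq:cost}, this proves (a).

\emph{Part 3: one random variable controls both tasks.} Assume from now on that $R^\infty(\rho)=E_F(\rho)$. Then
\[
nE_F(\rho)\leq R(\rn)\leq nD(\rho\|\sigma_\star)\leq nE_F(\rho),
\]
so $\sigma_\star^{\otimes n}$ attains $R(\rn)$ for every $n$, and the inequality in \eqref{eq:dephase} is an equality. The latter says that discarding $x$ preserves the relative entropy between $\hat\rho=\sum_xp_x\proj x\otimes\psi_x$ and $\hat\sigma=\sum_xp_x\proj x\otimes\sigma_x$. By Petz's theorem \cite{P88}, some channel maps $(\rho,\sigma_\star)$ back to $(\hat\rho,\hat\sigma)$.

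For $t\in(0,1)$, the quantity $\Tr[\rho^{1-t}\sigma^t]$ does not decrease under channels, so it takes the same value on the two pairs. If $L$ is the log-likelihood of $(\rho,\sigma_\star)$, this reads
\begin{equation}
\Ex\,2^{-tL}=\Tr[\rho^{1-t}\sigma_\star^t]=\sum_xp_x\langle\psi_x|\sigma_x^t|\psi_x\rangle=\sum_{x,j}p_x\lambda_{xj}^{1+t}=\Ex\,2^{-tS}.
\end{equation}
Hence $L$ and $S$ have the same law, and the log-likelihood of $(\rn,\sigma_\star^{\otimes n})$ has the law of $S_n$.

Write $\alpha_n(\theta)\coloneqq\Ex[(1+\theta2^{S_n})^{-2}]$. Proposition~\ref{prop:min}, applied to $(\rn,\sigma_\star^{\otimes n})$, and \eqref{eq:minimax} give, for all $\theta,w>0$ and all LOCC channels $\mathcal L$,
\begin{gather}
F(\mathcal L(\Phi^d),\rn)\leq\alpha_n(\theta)+\sqrt{8\theta d},\label{eq:one}\\
\alpha_n(\theta)+2\theta w\leq\varepsilon_2\quad\Longrightarrow\quad R_H^{\varepsilon_2}(\rn)\geq\log w.\label{eq:two}
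\end{gather}

The product decomposition of $\rn$ supplies two opposite bounds. First, delete from each of its vectors the Schmidt terms with $\lambda<1/d$. Each truncated vector has Schmidt rank at most $d$, and their mixture has trace $P=\Pr[S_n\leq\log d]$. If $P>0$, normalize the mixture and purify both it and $\rn$ by recording the label. The two purifications have overlap $\sqrt P$. Thus
\begin{equation}
\Pr[S_n\leq\log d]\geq1-\varepsilon_1\quad\Longrightarrow\quad E_C^{\varepsilon_1}(\rn)\leq\log d.
\label{eq:three}
\end{equation}
Second, let $r_n=R_H^{\varepsilon_2}(\rn)$ and let $\Lambda$ be optimal in \eqref{eq:minimax}. Its expectation in any product unit vector is at most $2^{-r_n}$. For a unit vector $\psi$ with squared Schmidt coefficients $\lambda_j$, the triangle inequality gives
\[
\|\sqrt\Lambda|\psi\rangle\|\leq\Big(\sum_{\lambda_j<2^{-r_n}}\lambda_j\Big)^{1/2}+\sum_{\lambda_j\geq2^{-r_n}}\sqrt{\lambda_j2^{-r_n}}.
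\]
Applying \eqref{eq:square} and averaging over the decomposition, we get
\begin{equation}
1-\varepsilon_2\leq\Pr[S_n>r_n]+2\,\Ex\,2^{-|S_n-r_n|/2}.
\label{eq:four}
\end{equation}

\emph{Part 4: cases (b) and (c).} Suppose that $V>0$, and put $G_n(a)\coloneqq G((a-nE_F(\rho))/\sqrt{nV})$. The Berry--Esseen theorem gives $\Pr[S_n\leq a]=G_n(a)+O(n^{-1/2})$ uniformly in $a$. In particular, every interval of length one has probability $O(n^{-1/2})$. Summing a geometric series, we find that, uniformly in $a$,
\[
\Ex\,2^{-|S_n-a|/2}=O(n^{-1/2}),\qquad
\alpha_n(2^{-a})\leq\Pr[S_n\leq a]+\Ex\,2^{-|S_n-a|/2}=G_n(a)+O(n^{-1/2}).
\]
Also, for fixed $u\in(0,1)$,
\[
G_n^{-1}\big(u+O(n^{-1/2})\big)=nE_F(\rho)+\sqrt{nV}G^{-1}(u)+O(1).
\]
With $\theta=1/(nd)$, \eqref{eq:one} shows that dilution with error $\varepsilon_1$ requires $G_n(\log(nd))\geq1-\varepsilon_1-O(n^{-1/2})$. Since $G^{-1}(1-\varepsilon_1)=-G^{-1}(\varepsilon_1)$, this is the lower bound in \eqref{eq:b-cost}. The upper bound follows from \eqref{eq:three}. With $\theta=1/(w\sqrt n)$, the hypothesis of \eqref{eq:two} holds once $G_n(\log(w\sqrt n))\leq\varepsilon_2-c'n^{-1/2}$ for a suitable constant $c'$, which gives the lower bound in \eqref{eq:b-yield}. Finally, \eqref{eq:four} says that $G_n(r_n)\leq\varepsilon_2+O(n^{-1/2})$, which is the upper bound. This proves (b).

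Suppose that $V=0$. Then all nonzero $\lambda_{xj}$ have a common value, necessarily $1/k$ for an integer $k$, and $L=\log k$ with probability one. By \eqref{eq:L}, $\sigma_\star|\phi_j\rangle=(\mu_j/k)|\phi_j\rangle$ for every $j$. Hence $\rn\leq k^n\sigma_\star^{\otimes n}$, which gives $R_H^{\varepsilon_2}(\rn)\leq\log(k^n/(1-\varepsilon_2))$. Moreover, the operator $W$ of Proposition~\ref{prop:min} equals $k^n\Pi$, where $\Pi$ projects onto the support of $\rn$. By part (i) of that proposition, the test $(1-\varepsilon_2)\Pi$ gives the reverse inequality, and
\begin{equation}
F(\mathcal L(\Phi^d),\rn)\leq\Tr[\Pi\,\mathcal L(\Phi^d)]\leq d/k^n.
\label{eq:flat}
\end{equation}
For $d\leq k^n$, this fidelity is reached by keeping $d$ Schmidt terms of each vector in the product decomposition. This proves (c).
\end{IEEEproof}

\begin{remark}[Sharpness]
\label{rem:sharp}
The two ends of \eqref{eq:main} differ by at most $\frac32\log n+O(1)$ for every locally flagged mixture $\rho=\sum_xp_x\proj x_{A'}\otimes\psi_x$, and in particular for every pure state. To see this, let $S$ and $V$ refer to the displayed decomposition. If $V=0$, then $\rho$ is LOCC-equivalent to some $\Phi^k$, and \eqref{eq:c} applies.

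If $V>0$, Alice reads and announces the $n$ flags and projects onto the Schmidt terms with $\lambda\leq2^{-a}$. If she succeeds, and the conditional success probability was at least $n^{-1/2}$, then all squared Schmidt coefficients are at most $2^{-a}\sqrt n$. By Nielsen's majorization theorem \cite{N99}, the state can then be converted to $\Phi^d$ with $d=\lfloor2^a/\sqrt n\rfloor$. This happens with probability at least $\Pr[S_n\geq a]-n^{-1/2}$, so
\[
E_D^{\varepsilon_2}(\rn)\geq n\,\Ex S+\sqrt{nV}G^{-1}(\varepsilon_2)-\tfrac12\log n-O(1).
\]
By \eqref{eq:stein}, $\Ex S\leq R^\infty(\rho)$. The decomposition is therefore optimal, case (b) holds, and \eqref{eq:b-cost} gives the claim.
\end{remark}

\medskip

We now prove the three propositions. The first uses the device, familiar from \cite{HW08}, of pairing a map with its complex conjugate.

\begin{proposition}
\label{prop:key}
For $\cF=\cK$ and $\varepsilon\in[0,1)$, every state satisfies $K_D^\varepsilon(\rho)\leq R_H^\varepsilon(\rho)$.
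\end{proposition}

\begin{IEEEproof}
Let $\mathcal L(\rho)$ have fidelity at least $1-\varepsilon$ with $U(\Phi^d\otimes\xi)U^\dagger$. The privacy test $\Gamma=U(\Phi^d\otimes I)U^\dagger$ accepts this private state with certainty, and it accepts any separable state with probability at most $1/d$ \cite{HHHO09,WTB17}. By monotonicity of fidelity, $\Lambda=\mathcal L^\dagger(\Gamma)$ satisfies $\Tr[\Lambda\rho]\geq1-\varepsilon$.

Now $\Gamma\otimes\overline\Gamma$ is a privacy test with key dimension $d^2$, and $\mathcal L\otimes\overline{\mathcal L}$ is an LOCC channel. Hence $\Lambda\otimes\overline\Lambda$ has expectation at most $d^{-2}$ in any state that is a product across $A\bar A:B\bar B$. Let $Y\neq0$ be one of the generators in \eqref{eq:K}, and let $P=P_A\otimes P_B$ be the product of the support projections of its marginals. The vectorization of $P/\sqrt{\Tr P}$ is such a product state, and so $\Tr[P\Lambda P\Lambda]\leq d^{-2}\Tr P$. It follows that
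\[
\Tr[\Lambda Y]\leq\|P\Lambda P\|_2\|Y\|_2\leq d^{-1}\sqrt{\Tr[P]\Tr[Y^2]}\leq d^{-1}.
\]
By linearity and \eqref{eq:minimax}, $\log d\leq R_H^\varepsilon(\rho)$.
\end{IEEEproof}

\medskip

Dong \emph{et al.} \cite[Theorem~1]{DSYW26} proved that $E_C=E_F$ whenever the squashed entanglement equals $E_C$. The next proposition reaches that conclusion from $R^\infty=E_C$. Its proof shares its main tools with theirs: emergent classicality, approximate recovery, and the structure of Markov chains. The difference is that our lower bound on mutual information (Lemma~\ref{lem:mi}) permits only classical conditioning, whereas theirs permits conditioning on quantum systems.

\begin{proposition}
\label{prop:rigid}
Given $|A|$, $|B|$, and $\eta>0$, there is $\gamma>0$ such that every state $\rho$ of $AB$ with $E_C(\rho)<R^\infty(\rho)+\gamma$ satisfies $E_F(\rho)\leq R^\infty(\rho)+\eta$.
\end{proposition}

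We need three lemmas.

\begin{lemma}
\label{lem:mi}
If $\omega=\sum_xp_x\omega_x$ is a finite mixture of states, then $2R^\infty(\omega)\leq\sum_xp_xI(A;B)_{\omega_x}$.
\end{lemma}

\begin{IEEEproof}
Convexity and subadditivity give $R(\omega^{\otimes N})\leq\sum_x\Ex R(\omega_x^{\otimes N_x})$, where $N_x$ counts the occurrences of $x$ in $N$ independent draws. By the law of large numbers, $R^\infty$ is convex. It remains to show that $2R^\infty(\omega)\leq I(A;B)_\omega$.

Fix $\delta>0$. Project $\omega^{\otimes N}$ onto its $\delta$-typical subspace, then onto the product of the $\delta$-typical subspaces of its marginals, and normalize. The trace distance between the resulting state $\xi$ and $\omega^{\otimes N}$ tends to zero. For large $N$,
\[
M\coloneqq\rank(\xi_{A^N})\rank(\xi_{B^N})\Tr[\xi^2]\leq2^{N(I(A;B)_\omega+3\delta)+1}.
\]
Since $\xi/\sqrt M\in\cK\subseteq\cF$, we have $2R(\xi)\leq\log M$. By continuity, $R(\omega^{\otimes N})=R(\xi)+o(N)$. Let $N\to\infty$ and then $\delta\to0$.
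\end{IEEEproof}

The second lemma is a form of the quantum Darwinism argument of \cite{BPH15,QR21}.

\begin{lemma}
\label{lem:screen}
For each $q$ there are numbers $\delta_m\to0$ with the following property. For every state of $XQC_1\cdots C_m$ with $X$ classical and $|Q|=q$, there are $l\leq m$ and an $X$-dependent measurement of $C_1\cdots C_{l-1}$ whose outcome $Z$ satisfies $I(Q;C_l|XZ)\leq\delta_m$.
\end{lemma}

\begin{IEEEproof}
For a state $\xi_{QC}$, expand $\Delta=\xi_{QC}-\xi_Q\otimes\xi_C$ as $\sum_{i=1}^{q^2}O_i\otimes\Delta_i$, where the $O_i$ are the normalized Hermitian matrix units. They are orthonormal and satisfy $\|O_i\|_1\|O_i\|_\infty=1$. If $\mathcal M_i$ measures $C$ in an eigenbasis of $\Delta_i=\Tr_Q[O_i\Delta]$, then $\|\Delta_i\|_1\leq\|O_i\|_\infty\|\mathcal M_i(\Delta)\|_1$. Thus some measurement $\mathcal M$ of $C$ satisfies $\|\Delta\|_1\leq q^2\|\mathcal M(\Delta)\|_1$.

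Measure $C_1,\dots,C_m$ in turn, each time choosing this measurement for the current conditional state, and call the outcomes $Z_1,\dots,Z_m$. The chain rule gives $\sum_lI(Q;Z_l|XZ_{<l})\leq\log q$, so some term is at most $(\log q)/m$. For that $l$, put $Z=Z_{<l}$. By Pinsker's and Jensen's inequalities, the average of $\|\Delta\|_1$ for the state of $QC_l$ given $XZ$ is at most $q^2\sqrt{2(\ln q)/m}$. The continuity bound for $H(Q|C_l)$ is concave and does not depend on $|C_l|$, and so the claim follows.
\end{IEEEproof}

\begin{lemma}
\label{lem:markov}
Given $|A|$, $|B|$, and $\eta>0$, there is $\kappa\geq0$ such that every state $\omega_{ABC}$, with $C$ of any finite dimension, satisfies
\begin{equation}
2E_F(\omega_{AB})\leq H(A)+H(A|C)+\eta+\kappa I(B;C|A).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose first that $I(B;C|A)=0$. By \cite{HJPW04}, the support on $A$ splits as $\bigoplus_iM_i\otimes N_i$, with $\omega=\bigoplus_ip_i\,\omega^i_{BM_i}\otimes\omega^i_{N_iC}$. Then $E_F(\omega_{AB})\leq\sum_ip_iH(M_i)$. Concavity of conditional entropy and the inequality $H(N_i)+H(N_i|C)\geq0$ give
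\begin{equation}
H(A)+H(A|C)\geq\sum_ip_i\left[2H(M_i)+H(N_i)+H(N_i|C)\right]\geq2E_F(\omega_{AB}).
\label{eq:exact}
\end{equation}

Next we claim that, for some $\epsilon>0$, the condition $I(B;C|A)\leq\epsilon$ implies $2E_F(\omega_{AB})\leq H(A)+H(A|C)+\eta$. Otherwise, there are counterexamples $\omega^j_{ABC_j}$ with $I(B;C_j|A)\to0$. By the Fawzi--Renner theorem \cite{FR15}, there are channels $\mathcal R_j:A\to AC_j$ with $\|\omega^j-\mathcal R_j(\omega^j_{AB})\|_1\to0$. Along a subsequence, $\omega^j_{AB}$ converges to a state $\omega_{AB}$, and the channels $\mathcal T_j=\Tr_{C_j}\circ\mathcal R_j$ on $A$ converge to a channel $\mathcal T$. Necessarily $\mathcal T(\omega_{AB})=\omega_{AB}$.

By \cite{KSW08}, $\mathcal T_j$ and $\mathcal T$ have Stinespring isometries within operator-norm distance $\|\mathcal T_j-\mathcal T\|_\diamond^{1/2}$. After an isometry on their common environment, the first of these is also a dilation of $\mathcal R_j$. The second then defines a channel $\mathcal R_j':A\to AC_j$ with $\Tr_{C_j}\circ\mathcal R_j'=\mathcal T$ and $\|\mathcal R_j-\mathcal R_j'\|_\diamond\to0$.

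The state $\mathcal R_j'(\omega_{AB})$ has marginal $\omega_{AB}$. By data processing it satisfies $I(B;AC_j)\leq I(B;A)$, so it is an exact Markov chain and obeys \eqref{eq:exact}. Its distance from $\omega^j$ tends to zero. The continuity bounds, which do not depend on $|C_j|$, now contradict the choice of $\omega^j$. This proves the claim.

Since $H(A)+H(A|C)\geq0$ and $E_F\leq\log|A|$, we may take $\kappa=2(\log|A|)/\epsilon$.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Proposition~\ref{prop:rigid}]
Let $q=|A||B|$, and take $\delta_m$ and $\kappa$ from Lemmas~\ref{lem:screen} and~\ref{lem:markov}. Put $\zeta_m=(2+4\log q)/m$. Choose $m\geq2$ with $(1+\kappa)(\zeta_m+\delta_m)\leq\eta$, and set $\gamma=m^{-2m-1}$.

Write $r=R^\infty(\rho)$ and assume that $E_C(\rho)<r+\gamma$. By \eqref{eq:cost}, for some $n=u_0m^{2m}+1$ with $u_0$ a positive integer, $\rn$ has a pure-state decomposition of average entanglement at most $n(r+\gamma)$. Apply a uniformly random permutation to the $n$ pairs, and let $X$ record both the label and the permutation. All entropies below are conditioned on $X$. They are invariant under relabelling the pairs. We write $[t]=\{1,\dots,t\}$.

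For $J\subseteq[n]$ with $|J|=s$, Lemma~\ref{lem:mi} gives $I(A_J;B_J)\geq2sr$, and likewise $I(A_{J^c};B_{J^c})\geq2(n-s)r$. Purity gives
\[
I(A_J;B_{[n]})+I(A_{J^c};B_{[n]})=2H(B_{[n]})\leq2n(r+\gamma).
\]
These relations, and the same ones with $A$ and $B$ exchanged, imply that
\begin{equation}
I(A_J;B_{[n]})\leq2sr+2n\gamma,\qquad I(B_J;A_{J^c}|A_J)\leq2n\gamma.
\label{eq:block}
\end{equation}

We pass from blocks to a single pair. For $0\leq t\leq n-1$, define
\[
f(t)=H(A_n|A_{[t]}),\quad g(t)=f(n-1-t),\quad a(t)=H(B_n|A_nA_{[t]}B_{[t]}),\quad b(t)=H(B_n|A_{[n]}B_{[t]}).
\]
By strong subadditivity, $f$, $a$, and $b$ are non-increasing, and $g$ is non-decreasing. Let $\bar g(s)$ and $\bar b(s)$ be the averages of $g$ and $b$ over $0\leq t<s$. For $1\leq s\leq n-1$, purity and the chain rule give
\begin{align*}
I(A_J;B_{[n]})&=H(A_J)+H(A_J|A_{J^c})\geq s[f(s)+\bar g(s)],\\
I(B_J;A_{J^c}|A_J)&=H(B_J|A_J)-H(B_J|A_{[n]})\geq s[a(s)-\bar b(s)].
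\end{align*}
The function $h=g-b$ is non-decreasing, and $|h|\leq\log q$. Among the $m$ numbers $u=u_0m^{2j}$ with $0\leq j<m$, one therefore satisfies $h(m^2u)-h(u)\leq2(\log q)/m$. Take $s=mu$. Only a fraction $1/m$ of the values $t<s$ lie below $u$, so $\bar g(s)-\bar b(s)\geq h(u)-2(\log q)/m$. Hence
\[
[g(ms)-\bar g(s)]+[\bar b(s)-b(ms)]\leq4(\log q)/m,
\]
and both brackets are non-negative. Also $n/s\leq m^{2m}$, so that $2n\gamma/s\leq2/m$. Now \eqref{eq:block} yields
\begin{equation}
f(s)+g(ms)\leq2r+\zeta_m,\qquad a(s)-b(ms)\leq\zeta_m.
\label{eq:site}
\end{equation}

Split the first $ms\leq n-1$ pairs into blocks $C_1,\dots,C_m$ of $s$ pairs each. Apply Lemma~\ref{lem:screen} with $Q=A_nB_n$ to obtain $l$ and $Z$, and let $C=A_{ms+1}\cdots A_{n-1}$. The measurement touches none of $Q$, $C_l$, and $C$. Both $I(A_n;C_l|Z)$ and $I(B_n;C_l|A_nZ)$ are at most $\delta_m$. Data processing then gives
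\begin{align*}
H(A_n|Z)&\leq H(A_n|C_lZ)+\delta_m\leq f(s)+\delta_m,&
H(A_n|CZ)&\leq H(A_n|C)=g(ms),\\
H(B_n|A_nZ)&\leq H(B_n|A_nC_lZ)+\delta_m\leq a(s)+\delta_m,&
H(B_n|A_nCZ)&\geq b(ms).
\end{align*}
By \eqref{eq:site},
\[
H(A_n|Z)+H(A_n|CZ)\leq2r+\zeta_m+\delta_m,\qquad I(B_n;C|A_nZ)\leq\zeta_m+\delta_m.
\]
Apply Lemma~\ref{lem:markov} to the state of $A_nB_nC$ for each value of $XZ$. The marginals on $A_nB_n$ average to $\rho$, so convexity of $E_F$ gives
\[
2E_F(\rho)\leq2r+\eta+(1+\kappa)(\zeta_m+\delta_m)\leq2r+2\eta,
\]
as required.
\end{IEEEproof}

\medskip

The last proposition starts from the first-order optimality condition for $R$, which is well known \cite{GGF14,BRT26}. Its classical counterpart is used to build tests against convex families of distributions \cite{GHK24}. The step needed here is to compare the resulting operator $W$ with $L$ when $\rho$ and $\sigma$ do not commute, with no loss that depends on the dimension.

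\begin{proposition}
\label{prop:min}
Let $\rho$ be any bipartite state, let $\sigma\in\cF$ attain $R(\rho)$, and let $L$ be the log-likelihood of $(\rho,\sigma)$. Define
\[
W\coloneqq\int_0^\infty(\sigma+u)^{-1}\rho(\sigma+u)^{-1}du,\qquad\alpha(\theta)\coloneqq\Ex[(1+\theta2^L)^{-2}].
\]
Let $\omega=\mathcal L(\Phi^d)$ for an LOCC channel $\mathcal L$, and let $\theta,w>0$. Then:
\begin{enumerate}
\item[(i)] $\Tr[W\tau]\leq1$ for all $\tau\in\cF$, and $\Tr[W\omega]\leq d$.
\item[(ii)] Some test $\Lambda$ satisfies $\Tr[\Lambda\rho]\geq1-\alpha(\theta)-2\theta w$ and $\Tr[\Lambda\tau]\leq1/w$ for all $\tau\in\cF$.
\item[(iii)] Both $F(\omega,\rho)$ and $1-\frac12\|\omega-\rho\|_1$ are at most $\alpha(\theta)+\sqrt{8\theta d}$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The integral converges because the support of $\sigma$ contains that of $\rho$. For $\tau\in\cF$ and $t>0$, comparing $\sigma$ with $(\sigma+t\tau)/(1+t)\in\cF$ gives
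\[
t\geq\ln(1+t)\geq\Tr[\rho(\ln(\sigma+t\tau)-\ln\sigma)]=\int_0^\infty\Tr\!\left[\rho\left((\sigma+u)^{-1}-(\sigma+t\tau+u)^{-1}\right)\right]du.
\]
The integrand is non-negative. Divide by $t$, let $t\to0$, and use Fatou's lemma to get $\Tr[W\tau]\leq1$. As $\cF$ contains all product states, a unit vector $\psi$ of Schmidt rank at most $d$ satisfies $\|\sqrt W|\psi\rangle\|\leq\sum_j\sqrt{\lambda_j}\leq\sqrt d$. This proves (i).

Use the notation of \eqref{eq:L}. Let $P_u$ project onto the span of those $\phi_j$ for which $\theta\mu_j\leq u\leq e\theta\mu_j$, and set
\[
Y\coloneqq\int_0^\infty(\sigma+u)^{-1}\sqrt\rho\,P_u\,du.
\]
With $x=\nu_l/\mu_j$,
\[
\langle\chi_l|(\sqrt\rho-Y)|\phi_j\rangle=\sqrt{\mu_j}\langle\chi_l|\phi_j\rangle\left[1-\int_\theta^{e\theta}\frac{dv}{x+v}\right].
\]
The bracket equals $\int_\theta^{e\theta}\frac{x}{x+v}\frac{dv}{v}$, so it lies between $0$ and $x/(x+\theta)$. Since $x=2^{-L}$, we obtain $\|\sqrt\rho-Y\|_2^2\leq\alpha(\theta)$. Next, $\int_0^\infty\|P_u\|_2^2du=(e-1)\theta\leq2\theta$, and every operator $N$ satisfies $\int_0^\infty\|\sqrt\rho(\sigma+u)^{-1}N\|_2^2du=\Tr[N^\dagger WN]$. Applying the Cauchy--Schwarz inequality to $\sqrt\rho-Y$ and to $Y$ separately gives
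\begin{equation}
|\Tr[N^\dagger\sqrt\rho]|\leq\sqrt{\alpha(\theta)}\,\|N\|_2+\sqrt{2\theta\Tr[N^\dagger WN]}.
\label{eq:core}
\end{equation}

For (ii), take $N=(I+W/w)^{-1}\sqrt\rho$ and put $y=\Tr[\rho(I+W/w)^{-1}]$. Then
\[
y=\Tr[N^\dagger\sqrt\rho]=\|N\|_2^2+\Tr[N^\dagger WN]/w.
\]
By \eqref{eq:core} and Cauchy--Schwarz, $y\leq\sqrt{\alpha(\theta)+2\theta w}\sqrt y$, that is, $y\leq\alpha(\theta)+2\theta w$. The test $\Lambda=I-(I+W/w)^{-1}$ has $\Tr[\Lambda\rho]=1-y$ and $\Lambda\leq W/w$, so (ii) follows from (i).

For (iii), take $N=\sqrt\omega\,U$ in \eqref{eq:core} and maximize over unitaries $U$. By (i), $\sqrt{F(\omega,\rho)}\leq\sqrt{\alpha(\theta)}+\sqrt{2\theta d}$, and \eqref{eq:square} gives the fidelity bound. Finally, the test above gives
\[
\tfrac12\|\omega-\rho\|_1\geq\Tr[\Lambda(\rho-\omega)]\geq1-\alpha(\theta)-2\theta w-d/w,
\]
and we choose $w=\sqrt{d/(2\theta)}$.
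\end{IEEEproof}

\section{Second law of entanglement dynamics in the one-shot regime}

Proposition~\ref{prop:min} assumes no tensor-product structure, so it also yields a counterpart of \eqref{eq:wilde} for a single copy.

\begin{theorem}
\label{thm:oneshot}
Let $\rho$ be a finite-dimensional bipartite state, let $\sigma\in\cF$ attain $R(\rho)$, and let $\ell(u)\coloneqq\min\{a:\Pr[L\leq a]\geq u\}$ be the quantile function of their log-likelihood. For $\varepsilon_1,\varepsilon_2\in[0,1)$ and $0<\delta<1-\max\{\varepsilon_1,\varepsilon_2\}$,
\begin{equation}
E_D^{\varepsilon_2}(\rho)\leq E_C^{\varepsilon_1}(\rho)+\ell(\varepsilon_2+\delta)-\ell(1-\varepsilon_1-\delta)+5\log\frac1\delta+8.
\label{eq:oneshot}
\end{equation}
For $\cF=\cK$, the same bound holds for $K_D^{\varepsilon_2}(\rho)$.
\end{theorem}

\begin{remark}
When $\varepsilon_1+\varepsilon_2>1$, Remark~\ref{rem:sharp} shows that the correction has to depend on the state. When $\varepsilon_1+\varepsilon_2+2\delta\leq1$, the difference of quantiles is non-positive, and \eqref{eq:oneshot} improves \eqref{eq:wilde} if $L$ is sufficiently spread out. For nearly constant $L$ and small errors, \eqref{eq:wilde} is the better bound.
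\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:oneshot}]
Put $a=\ell(1-\varepsilon_1-\delta)$ and $\theta=2^{-a}\sqrt{2/\delta}$. Then $\alpha(\theta)\leq\Pr[L<a]+\delta/2\leq1-\varepsilon_1-\delta/2$. By Proposition~\ref{prop:min}(iii), dilution with error $\varepsilon_1$ requires $8\theta d\geq\delta^2/4$, and so
\begin{equation}
E_C^{\varepsilon_1}(\rho)\geq a-\tfrac52\log\tfrac1\delta-\tfrac{11}2.
\label{eq:os-cost}
\end{equation}

It remains to bound $D_H^{\varepsilon_2}(\rho\|\sigma)$ by a quantile of $L$. Bounds of this kind go back to \cite{Li14,TH13}, and we include a short derivation. For any $\theta>0$, let $Z=\int_0^\infty\sqrt\sigma e^{-u\sigma}\sqrt\rho\,e^{-u\theta\rho}du$. Since $\int_0^\infty\sigma e^{-2u\sigma}du\leq I/2$ and $\int_0^\infty\rho e^{-2u\theta\rho}du\leq I/(2\theta)$, the Cauchy--Schwarz inequality gives $\|Z\|_\infty\leq1/(2\sqrt\theta)$. Also,
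\[
\langle\chi_l|(\sqrt\rho-\sqrt\sigma Z)|\phi_j\rangle=\sqrt{\mu_j}\langle\chi_l|\phi_j\rangle\frac{\theta\mu_j}{\nu_l+\theta\mu_j}.
\]
Every test satisfies $\|\sqrt\Lambda\sqrt\rho\|_2\leq\|\sqrt\rho-\sqrt\sigma Z\|_2+\|\sqrt\Lambda\sqrt\sigma\|_2\|Z\|_\infty$. By \eqref{eq:square},
\[
\Tr[\Lambda\rho]\leq\Ex\left[\left(\frac{\theta2^L}{1+\theta2^L}\right)^2\right]+\sqrt{\Tr[\Lambda\sigma]/\theta}.
\]
Take $b=\ell(\varepsilon_2+\delta)$ and $\theta=2^{-b}\sqrt{\delta/2}$. The expectation is at most $\Pr[L>b]+\delta/2\leq1-\varepsilon_2-\delta/2$. Hence $\Tr[\Lambda\rho]\geq1-\varepsilon_2$ forces $\Tr[\Lambda\sigma]\geq\theta\delta^2/4$, and
\[
R_H^{\varepsilon_2}(\rho)\leq b+\tfrac52\log\tfrac1\delta+\tfrac52.
\]
Combine this with \eqref{eq:os-cost} and with the bounds on $E_D^{\varepsilon_2}$ and $K_D^{\varepsilon_2}$ by $R_H^{\varepsilon_2}$.
\end{IEEEproof}

\section{Equality in the asymptotic second law}

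Define the strong converse distillable key as
\[
\widetilde K_D(\rho)\coloneqq\sup_{\varepsilon\in(0,1)}\limsup_{n\to\infty}\frac1nK_D^\varepsilon(\rn).
\]
By Proposition~\ref{prop:key} and \eqref{eq:stein}, with $\cF=\cK$,
\begin{equation}
E_D(\rho)\leq\widetilde K_D(\rho)\leq R^\infty(\rho)\leq E_C(\rho).
\label{eq:chain}
\end{equation}
Thus $\widetilde K_D=E_C$ is a weak form of reversibility, in which the output may be key and the error need not vanish. It already determines the cost to second order.

\begin{corollary}
Let $\rho$ be a finite-dimensional state with $\widetilde K_D(\rho)=E_C(\rho)$, for example one with $E_D(\rho)=E_C(\rho)$. Then $E_C(\rho)=E_F(\rho)$, all optimal decompositions have the same variance $V$, and for every $\varepsilon\in(0,1)$,
\begin{equation}
E_C^\varepsilon(\rn)=nE_F(\rho)-\sqrt{nV}G^{-1}(\varepsilon)+O(\log n).
\end{equation}
\end{corollary}

\begin{IEEEproof}
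By \eqref{eq:chain}, $R^\infty(\rho)=E_C(\rho)$, which excludes case (a) of Theorem~\ref{thm:main}. Cases (b) and (c) give the expansion for each optimal decomposition. Its left side does not depend on the decomposition, so taking $\varepsilon\neq1/2$ shows that $V$ does not either.
\end{IEEEproof}

For states with $E_D=E_C$, the conclusion $E_C=E_F$ is that of \cite{DSYW26}.

\section{Results for errors in trace distance}

Let $E_D^{\varepsilon,T}$, $K_D^{\varepsilon,T}$, and $E_C^{\varepsilon,T}$ be the quantities obtained by requiring the output to lie within normalized trace distance $\varepsilon$ of the target.

\begin{theorem}
Under the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:oneshot}, respectively, the inequalities \eqref{eq:main} and \eqref{eq:oneshot} hold for $E_D^{\varepsilon_2,T}$, $K_D^{\varepsilon_2,T}$, and $E_C^{\varepsilon_1,T}$ in place of their fidelity counterparts. The constant $c$ may change.
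\end{theorem}

\begin{IEEEproof}
A state within distance $\varepsilon$ of $\Phi^d$ has fidelity at least $1-\varepsilon$ with it, so $E_D^{\varepsilon,T}\leq E_D^\varepsilon$. A state within distance $\varepsilon$ of a private state passes its privacy test with probability at least $1-\varepsilon$, so the proof of Proposition~\ref{prop:key} applies to $K_D^{\varepsilon,T}$.

It remains to check the lower bounds on the cost. In case (a), distance at most $\varepsilon_1$ implies fidelity at least $(1-\varepsilon_1)^2>0$, and \eqref{eq:cost} applies. In case (b) and in \eqref{eq:os-cost}, use the trace-distance bound of Proposition~\ref{prop:min}(iii). In case (c), the output $\omega$ satisfies $1-\varepsilon_1\leq\Tr[\Pi\omega]\leq d/k^n$ by \eqref{eq:flat}.
\end{IEEEproof}

\section{Discussion}

For many copies of a finite-dimensional state, and fixed errors that sum to less than one, the second law is strict by at least order $\sqrt n$ outside case (c). The proof needs no classification of reversible states. It uses only that, in the absence of a linear gap, dephasing an optimal decomposition produces a closest free state at every blocklength.

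Several questions remain. The Gaussian term is exact for $R_H^\varepsilon$ and for the cost throughout case (b), but we have shown that LOCC distillation attains it only for locally flagged mixtures, and only for errors measured by fidelity. We have not determined which states in case (c) can be distilled with bounded loss, nor the best coefficient of $\log n$ in \eqref{eq:main}. Finally, Lemma~\ref{lem:markov} rests on compactness, so the constant $\gamma$ in Proposition~\ref{prop:rigid}, and the constant $c$ in case (a), are not explicit.

\end{document}
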